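# Sequences of Shifted L-BFGS Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursion of Erway, Jain and Marcia solves $(B+G)x=r$, where $B$ is an L-BFGS matrix with $k$ pairs, using $2k+1$ solves with a matrix $G+\alpha I$. We determine how far this count can be lowered over a sequence of $T$ systems in which $G$ is fixed, one pair is replaced per step, and the initial matrix is rescaled as usual. We count only solves and products with $G$, in exact arithmetic and unrestricted dimension. The eigenvalues of $G$ and the curvatures of the pairs lie in $[1,\kappa]$, $\kappa\ge4$. In the worst case, a deterministic method that returns exact solutions cannot save a single solve. For relative accuracy $\epsilon\le1/\kappa$ and $T\ge k$, the optimal deterministic cost per system is, up to absolute constants, $\min\{k,\sqrt{\ln\kappa\,\ln(1/\epsilon)}\}$. For randomized methods on sequences fixed in advance, with $T\ge(2k\kappa)^{32}$, a third term $1+\ln(1/\epsilon)/\ln T$ enters the minimum.

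## 1. Introduction

This paper concerns the cost of solving, one after another, the equations

$$(B_t+G)x=r_t,\qquad t=1,\dots,T, \tag{1.1}$$

where $G$ is a fixed symmetric positive-definite matrix and $B_t$ is the L-BFGS matrix built from the $k$ latest pairs and the initial matrix $\gamma_t^{-1}I$.

Such sequences occur in minimizing $f(x)+\frac12x^TGx$ when the regularizer $G$ is known and only the Hessian of $f$ is approximated. Erway, Jain and Marcia [7] solve each system with $2k+1$ solves with $G+\gamma_t^{-1}I$. When $G$ is, for example, a discretized differential operator, these solves are the main expense.

Consecutive systems share $k-1$ pairs, so most of this work appears to be redundant. If $\gamma_t$ were constant, three solves per step would indeed suffice. However, $\gamma_t$ is recomputed from the newest pair, and the earlier solves then belong to the wrong matrix.

We determine how much they are still worth. Suppose that the eigenvalues of $G$ and the curvatures of the pairs lie in $[1,\kappa]$, $\kappa\ge4$. Let $\epsilon$ be the relative accuracy, and write

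$$\ell=\ln\kappa,\qquad L=\ln(1/\epsilon).$$

In the black-box model of Section 2, the optimal worst-case number of solves per system is as follows. The last two rows hold up to absolute constant factors and an additive one.

| Methods | Conditions | Solves per system |
|---|---|---|
| deterministic | $\epsilon=0$, memory full | exactly $2k+1$ |
| deterministic | $0<\epsilon\le1/\kappa$, $T\ge k$ | $\min\{k,\sqrt{\ell L}\}$ |
| randomized, sequence fixed in advance | $0<\epsilon\le1/\kappa$, $T\ge(2k\kappa)^{32}$ | $\min\{k,\sqrt{\ell L},1+L/\ln T\}$ |

An isolated system costs a deterministic method at least order $\min\{k,L\}$ solves. Thus, for fixed $\kappa$ and large $k$, reuse replaces $L$ by $\sqrt L$, and no deterministic method does better.

For scalar shifts, compact representations allow inner products to be reused between steps [3, 8]. This relies on the scalar form of $(G+\alpha I)^{-1}$. Subspace recycling for general sequences is surveyed in [13], and rational Krylov methods for low-rank updates are analyzed in [1]. Lower bounds are known for a single system accessed through matrix-vector products [2, 6, 9, 11]. They do not apply here, since a solve with $G+\alpha I$ is more powerful than a product and its cost can be spread over many systems. I know of no earlier lower bound for (1.1) that allows such reuse.

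The paper has six sections. Section 2 describes the model, and Section 3 gives two methods that reuse solves. Section 4 constructs the hard matrices $G$. The lower bounds are proved in Section 5, and Section 6 lists open questions.

## 2. Sequences of limited-memory BFGS matrices

At step $t$ a method receives $s_t,y_t,r_t\in\mathbb R^n$. The matrix $B_t$ results from applying the update

$$B\leftarrow B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}$$

with the latest $\min\{t,k\}$ pairs, oldest first, to $\alpha_tI$. Here $\alpha_t=\gamma_t^{-1}=\|y_t\|^2/s_t^Ty_t$. Fix $\kappa\ge4$. A sequence is *admissible* if

$$I\preceq G\preceq\kappa I,\qquad 0<\|s_t\|^2\le s_t^Ty_t,\qquad \|y_t\|^2\le\kappa\,s_t^Ty_t. \tag{2.1}$$

After scaling to $\|s_t\|=1$, such data satisfy the hypotheses on the pairs and on $\gamma_t$ in the stability theorem of [7]. The data need not come from a particular optimization algorithm.

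Within one step, write $\alpha=\alpha_t$, $A=B_t+G$ and $C=\alpha I+G$, and let $\mathcal U$ be the span of the stored vectors. Then $\alpha\in[1,\kappa]$. Each update preserves positive definiteness and raises the largest eigenvalue by at most $\kappa$. Hence

$$\operatorname{range}(A-C)\subseteq\mathcal U,\qquad \|A-C\|\le k\kappa,\qquad I\preceq A\preceq(k+2)\kappa I. \tag{2.2}$$

A method learns about $G$ only through *solves*: it submits $v\in\mathbb R^n$ and $\beta\ge0$ and receives $(G+\beta I)^{-1}v$. A product $Gv$ is also allowed and counts as a solve. The method knows $n,k,\kappa,\epsilon,T$. Its decisions are arbitrary measurable functions of what it has seen, and storage and other arithmetic are free. It ends step $t$ by returning $x_t$, and it *succeeds* at that step if

$$\|x_t-A^{-1}r_t\|_A\le\epsilon\|A^{-1}r_t\|_A.$$

Let $q_{\rm det}$ be the infimum of the numbers $q$ for which, in every dimension, some deterministic method succeeds at all steps of every admissible sequence with at most $qT$ solves. Define $q_{\rm ran}$ likewise for randomized methods. On every admissible sequence fixed in advance, these must succeed at each step with probability at least $2/3$ and use at most $qT$ solves in expectation.

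The symbols $\lesssim$ and $\asymp$ hide absolute constants.

## 3. Recycling methods

By (2.2), the solution lies in $C^{-1}(\mathcal U+\operatorname{span}\{r_t\})$. It can therefore be found exactly with $2\min\{t,k\}+1$ solves, as in [7]. To do better, we solve with a fixed set of shifts before $\alpha$ is known. For an integer $p\ge1$, let

$$\beta_i=e^{i/p},\qquad 0\le i<p\lceil\ell\rceil .$$

The first lemma uses the skeleton approximation familiar from rational Krylov methods; see, e.g., [14].

**Lemma 3.1.** *For each $\alpha\in[1,\kappa]$ there is a function $\rho(\lambda)=\sum_i\omega_i/(\lambda+\beta_i)$ such that $|1-(\lambda+\alpha)\rho(\lambda)|\le2^{-p}$ for all $\lambda\ge0$.*

*Proof.* We may assume that $\alpha$ is not one of the $\beta_i$. Choose $p$ shifts with $|\ln(\alpha/\beta_i)|\le1$, and form the product over them

$$\prod_i\frac{\lambda-\beta_i}{\lambda+\beta_i}\cdot\frac{\alpha-\beta_i}{\alpha+\beta_i}.$$

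It equals $1$ at $\lambda=-\alpha$, so it has the form $1-(\lambda+\alpha)\rho(\lambda)$. For $\lambda\ge0$, each factor has modulus at most $\tanh\frac12<\frac12$. ∎

Let $\mathcal R=\sum_i(G+\beta_iI)^{-1}\mathcal U$. The following method deflates this space, in the sense of [10].

**Algorithm 3.1: Deterministic recycling, step $t$.**

1. Compute $(G+\beta_iI)^{-1}s_t$ and $(G+\beta_iI)^{-1}y_t$ for all $i$. From these and the stored solves, form a basis $V$ of $\mathcal R$.
2. Set $x\leftarrow V(V^TAV)^{-1}V^Tr_t$.
3. Repeat $\lceil L/p\rceil$ times:
   - $x\leftarrow x+C^{-1}(r_t-Ax)$;
   - $x\leftarrow x+V(V^TAV)^{-1}V^T(r_t-Ax)$.

If $z=(G+\beta I)^{-1}v$, then $Gz=v-\beta z$. Thus $AV$ and $Ax$ require no further access to $G$.

**Lemma 3.2.** *Each pass through line 3 multiplies the $A$-norm of the error by at most $3^{-p}$.*

*Proof.* Put $\delta=2^{-p}$. Two invertible matrices whose difference has range in $\mathcal U$ give the same preimage of $\mathcal U$. Hence we may set $\mathcal W=C^{-1}\mathcal U=A^{-1}\mathcal U$. For the same reason, $(G+\beta_iH)^{-1}\mathcal U\subseteq\mathcal R$ for both $H=I$ and $H=B_t/\alpha$.

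Apply Lemma 3.1 to the eigenvalues of $H^{-1/2}GH^{-1/2}$. It shows that $\sum_i\omega_i(G+\beta_iH)^{-1}u$ approximates $(G+\alpha H)^{-1}u$ with relative error at most $\delta$ in the $(G+\alpha H)$-norm. Therefore, in both the $A$-norm and the $C$-norm,

$$\operatorname{dist}(z,\mathcal R)\le\delta\|z\|\qquad(z\in\mathcal W).$$

Work in either inner product. Let $P$ be the orthogonal projector onto $\mathcal R$, and let $x\perp\mathcal R$. For $z\in\mathcal W$,

$$|\langle x,z\rangle|=|\langle x,z-Pz\rangle|\le\frac{\delta}{\sqrt{1-\delta^2}}\|x\|\,\|Pz\|.$$

Let $v\in P\mathcal W$ represent the functional $Pz\mapsto-\langle x,z\rangle$. Then $x+v\perp\mathcal W$ and $\|x+v\|^2\le\|x\|^2/(1-\delta^2)$. Orthogonality to $\mathcal W$ means Euclidean orthogonality to $\mathcal U$, so the $A$-norm and $C$-norm of $x+v$ agree. Consequently, the forms $\bar A$ and $\bar C$ of the two quotient norms on $\mathbb R^n/\mathcal R$ satisfy

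$$(1-\delta^2)\bar C\preceq\bar A\preceq(1-\delta^2)^{-1}\bar C.$$

Before a pass, the error $e$ is $A$-orthogonal to $\mathcal R$. Then $z=C^{-1}Ae$ is $C$-orthogonal to $\mathcal R$, and the classes of these vectors satisfy $\bar C\bar z=\bar A\bar e$. The new error has norm

$$\|(I-\bar C^{-1}\bar A)\bar e\|_{\bar A}\le\frac{\delta^2}{1-\delta^2}\|e\|_A\le3^{-p}\|e\|_A.\qquad∎$$

**Theorem 3.3.** *If $0<\epsilon\le1/\kappa$, then $q_{\rm det}\le10\sqrt{\ell L}$.*

*Proof.* By Lemma 3.2, Algorithm 3.1 succeeds with $2p\lceil\ell\rceil+\lceil L/p\rceil$ solves per step. Take $p=\lceil\sqrt{L/\ell}\,\rceil$. ∎

This proof uses only that $G$ and $B_t$ are positive definite and that $\alpha_t\in[1,\kappa]$. Their condition numbers play no role.

A randomized method can also prepare for pairs that it has not yet seen. Random sketches have been used before to build parameter-dependent preconditioners [15].

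**Theorem 3.4.** *If $0<\epsilon<1$ and $T\ge(2k\kappa)^{32}$, then $q_{\rm ran}\lesssim1+L/\ln T$.*

*Proof.* Let $p=\lceil\log_2T\rceil$ and $N=\lceil\sqrt T\rceil$. In the first step, draw a standard Gaussian $\Omega\in\mathbb R^{n\times N}$ and compute every $(G+\beta_iI)^{-1}\Omega$. This takes $Np\lceil\ell\rceil\lesssim T$ solves.

At step $t$, write $A-C=UMU^T$, where $U$ is an orthonormal basis of $\mathcal U$. Estimate $F=U^TC^{-1}U$ by

$$\tilde F=N^{-1}U^T\rho(G)\Omega\Omega^TU,$$

which needs no new solve. Since $\|\rho(G)\|\le1$, each entry has variance at most $2/N$. The bias has norm at most $1/T$. Thus $\mathbb E\|\tilde F-F\|_F^2\le10k^2T^{-1/2}$, and $\|\tilde F-F\|\le T^{-1/8}$ except with probability at most $10k^2T^{-1/4}$.

Suppose that this bound holds. The identity $AC^{-1}U=U(I+MF)$ gives $\|(I+MF)^{-1}\|\le2\kappa$, and hence $\|(I+M\tilde F)^{-1}\|\le4\kappa$. Start from $x=C^{-1}r_t$, whose residual is $Ub$ with $\|b\|\le k\kappa\|r_t\|$. The update

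$$x\leftarrow x+C^{-1}U(I+M\tilde F)^{-1}b$$

costs one solve and replaces $b$ by $M(\tilde F-F)(I+M\tilde F)^{-1}b$. It multiplies $\|b\|$ by at most $4k\kappa^2T^{-1/8}\le T^{-1/16}$. After $\lceil16L/\ln T\rceil+1$ updates, we have $\|b\|\le\epsilon\|r_t\|/\sqrt{(k+2)\kappa}$. By (2.2), this implies success.

The last inequality can be tested. If it fails, or if $I+M\tilde F$ is singular, solve the system exactly. This adds at most $10k^2(2k+1)T^{-1/4}\le1$ to the expected cost of the step. ∎

## 4. A family of hard shifts

We construct $G$ so that its resolvent, compressed to the span of the stored vectors, contains independent random matrices at $m$ different shifts. These matrices are the diagonal blocks of one larger matrix $Z$. A solve at any shift will reveal at most one product with $Z$. The price of the independence is that the random parts are exponentially small in $m/\ell$.

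### 4.1. The construction

Fix integers $d,m\ge1$ and a number $\tau\in(0,\frac12]$. Put

$$D=\lceil8m/\ell\rceil,\qquad h=1/D,\qquad \eta=\tfrac14\tau e^{-46D},$$

$$a_j=e^{jh},\qquad \lambda_{2j-1}=a_je^{-h/4},\qquad \lambda_{2j}=a_je^{h/4}\qquad(1\le j\le m).$$

All these points lie in $(1,\kappa^{1/4}]$. The $\lambda_i$ will be the eigenvalues of $G$, and the $a_j$ will be values of $\alpha_t$.

Let $\chi(z)=\prod_{i=1}^{2m}(z-\lambda_i)$. For a polynomial $g$ of degree at most $2m-2$, the partial fraction expansion of $g/\chi$ gives

$$\sum_i\frac{g(\lambda_i)}{\chi'(\lambda_i)}=0,\qquad \sum_i\frac{g(\lambda_i)}{\chi'(\lambda_i)(\lambda_i+a_j)}=-\frac{g(-a_j)}{\chi(-a_j)}. \tag{4.1}$$

Let $\pi_j(z)$ be a multiple of $\prod_{l\ne j}(z+a_l)$, normalized so that $\pi_j(-a_j)^2=a_j^{-1/2}\chi(-a_j)$. Put $w_i=\lambda_i^{1/2}$ and $w=\sum_iw_i$.

**Lemma 4.1.** *For every $i$, $\ \sum_j\pi_j(\lambda_i)^2/|\chi'(\lambda_i)|\le e^{46D}w_i$.*

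*Proof.* The $j$th term equals

$$\frac{a_j^{-1/2}}{(\lambda_i+a_j)^2}\cdot\frac{\chi(-a_j)}{\prod_{l\ne j}(a_j-a_l)^2}\cdot\frac{\prod_l(\lambda_i+a_l)^2}{|\chi'(\lambda_i)|}.$$

Group the factors of the last two fractions by the triples $(\lambda_{2l-1},a_l,\lambda_{2l})$. In the middle fraction, the triple containing $a_j$ contributes $2a_j^2(1+\cosh\frac h4)\le5a_j^2$. In the last fraction, the triple containing $\lambda_i$ contributes $\lambda_i\coth\frac h8\le9D\lambda_i$.

A triple that is $\nu\ge1$ places away lies on one side of the point in question, at logarithmic distance at least $\nu h/2$. Write $|x\pm y|=\max\{x,y\}(1\pm e^{-|\ln(x/y)|})$. The maxima cancel because $\lambda_{2l-1}\lambda_{2l}=a_l^2$, so this triple contributes at most $\coth^2(\nu h/4)$. In either fraction, all such triples together contribute at most

$$\prod_{\nu\ge1}\coth^4\frac{\nu h}4\le\exp\Big(\frac{16}h\int_0^\infty\ln\coth u\,du\Big)=e^{2\pi^2D}\le e^{20D}.$$

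The $j$th term is therefore at most $45De^{40D}w_i\,e^{-|\ln(\lambda_i/a_j)|/2}$. The last factors sum to at most $2/(1-e^{-h/2})\le6D$, and $270D^2\le e^{6D}$. ∎

Let $Z$ be a symmetric $md\times md$ matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $2/d$ on the diagonal and $1/d$ off it. We use two standard facts.

**(F1)** The compression of $Z$ to a fixed subspace of dimension at most $d+1$ has norm at most $4$, except with probability at most $2e^{-d/4}$ [5].

**(F2)** Suppose a subspace $\mathcal V$ is built one vector at a time, each vector being chosen from the products of $Z$ with the earlier ones and from independent randomness. Given this history, the compression of $Z$ to $\mathcal V^\perp$ has the law it would have if $\mathcal V$ were fixed. This follows by induction from orthogonal invariance; see [12].

Let $J_j\in\mathbb R^{md\times d}$ be the $j$th block column of the identity. Define

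$$Z_j=J_j^TZJ_j,\qquad E(z)=\sum_j\pi_j(z)J_j,\qquad W_i=w_iI-\eta\,\frac{E(\lambda_i)^TZE(\lambda_i)}{\chi'(\lambda_i)}.$$

Let $\mathcal E$ be the event that $\|W_i-w_iI\|\le\tau w_i$ and $\|Z_j\|\le4$ for all $i,j$. It has positive probability. Since $E(z)^TE(z)=\sum_j\pi_j(z)^2I$, Lemma 4.1 and (F1) also give

$$\Pr(\mathcal E)\ge1-6me^{-d/4}. \tag{4.2}$$

On $\mathcal F=(\mathbb R^d)^{2m}$, define

$$(\Lambda f)_i=\lambda_if_i,\qquad \langle f,g\rangle_W=\sum_if_i^TW_ig_i.$$

On $\mathcal E$, this form is an inner product for which $\Lambda$ is self-adjoint. We identify $c\in\mathbb R^d$ with the *constant* $(c,\dots,c)\in\mathcal F$. For constants $b$ and $c$, (4.1) yields

$$\langle b,c\rangle_W=w\,b^Tc,\qquad \langle b,(\Lambda+a_j)^{-1}c\rangle_W=a_j^{-1/2}\,b^T(\varphi_jI+\eta Z_j)c, \tag{4.3}$$

where $\varphi_j=\sum_i\sqrt{\lambda_ia_j}/(\lambda_i+a_j)$. The two terms nearest $a_j$ show that $\varphi_j\ge\frac12$. Summing geometric series gives $\varphi_j\le10D$ and $w\le5D\kappa^{1/8}$.

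### 4.2. What a solve reveals

An *exploration* maintains a subspace $\mathcal K\subseteq\mathcal F$, initially the constants. A *move* picks $f\in\mathcal K$ and adjoins either $\Lambda f$ or $(\Lambda+\beta)^{-1}f$ with $\beta\ge0$. Moves may depend on the restriction of $\langle\cdot,\cdot\rangle_W$ to the current $\mathcal K$ and on randomness independent of $Z$.

**Lemma 4.2.** *The moves determine a subspace $\mathcal V\subseteq\mathbb R^{md}$ that starts at $\{0\}$ and gains at most one dimension per move. With $P$ the orthogonal projector onto $\mathcal V^\perp$, it has the following properties.*

1. *For $f\in\mathcal K$, the vectors $PE(\lambda_i)f_i$ are the values at $\lambda_i$ of a vector polynomial of degree less than $m$.*
2. *The restriction of $\langle\cdot,\cdot\rangle_W$ to $\mathcal K$ is determined by the action of $Z$ on $\mathcal V$.*

*Proof.* Property 1 holds for constants. Suppose a move uses $f$, with polynomial $g$. For $(\Lambda+\beta)^{-1}f$, adjoin $g(-\beta)$ to $\mathcal V$. After the new projection, $g$ is divisible by $z+\beta$. For $\Lambda f$, adjoin the coefficient of $z^{m-1}$ in $g$. In both cases property 1 persists.

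Now write $Z=PZP+(Z-PZP)$. The second term is determined by the action of $Z$ on $\mathcal V$. The first contributes nothing to the form on $\mathcal K$, by property 1 and (4.1). ∎

Thus (F2) applies to every exploration. Below, the *history* consists of the independent randomness, the moves, and the action of $Z$ on $\mathcal V$.

**Lemma 4.3.** *Let $c\ne0$ be a constant and $x=(\Lambda+a_j)^{-1}c$. On $\mathcal E$, every $f\in\mathcal K$ satisfies*

$$\frac{\|x-f\|_W}{\|x\|_W}\ge e^{-48D}\kappa^{-1/8}\,\frac{\|PJ_jc\|}{\|c\|}.$$

*Proof.* For $g\in\mathcal F$, let $\Phi(g)=\sum_i\pi_j(\lambda_i)E(\lambda_i)g_i/\chi'(\lambda_i)$. By (4.1) and Lemma 4.2,

$$P\Phi(f)=0,\qquad \Phi(x)=-a_j^{-1/2}J_jc.$$

Lemma 4.1 and the Cauchy–Schwarz inequality give

$$\|\Phi(g)\|\le e^{46D}\sum_iw_i\|g_i\|\le e^{46D}\sqrt{2w}\,\|g\|_W.$$

Apply this to $g=x-f$. The claim follows from $\|x\|_W\le\sqrt w\,\|c\|/a_j$ and $\sqrt2\,w\le e^{2D}\kappa^{1/8}$. ∎

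### 4.3. From arbitrary methods to explorations

A method may submit vectors outside the span of those it has received. We handle this by choosing an orthogonal basis as the run proceeds. This device is used in [9] for deterministic methods and in [4] for randomized ones.

Take independent copies of the construction, each conditioned on $\mathcal E$. Let $\bar{\mathcal F}$ be their orthogonal sum, and let $\bar d$ be the dimension of its space of constants. A *script* is a random list of constants $s_t,y_t,r_t$, independent of the matrices $Z$, whose pairs satisfy (2.1).

**Lemma 4.4.** *Fix a script and a method that is stopped after $N$ solves. For a suitable $n$, one can define jointly a matrix $I\preceq G\preceq\kappa I$, an isometry $\iota:\bar{\mathcal F}\to\mathbb R^n$ with $G\iota=\iota\Lambda$, and an exploration of each copy that does not use future entries of the script. Run the method on $G$ and the image of the script, and consider these statements.*

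1. *Each copy makes at most one move per solve, and none before one of its constants has been supplied.*
2. *At the end of step $t$, some $f_t$ in the sum of the spaces $\mathcal K$ satisfies $\|x_t-\iota g\|\ge\frac12\|f_t-g\|_W$ for all $g\in\bar{\mathcal F}$.*

*For a deterministic method, both statements always hold, even if the script depends on earlier moves. For a randomized method with $\tau^2m\bar d(N+T)\le10^{-4}$, they hold with probability at least $0.98$, and the sequence is independent of the method's coins.*

*Proof.* Let $n=2mn_0$, and let $\Lambda$ act on $(\mathbb R^{n_0})^{2m}$ by multiplying the $i$th block by $\lambda_i$. In this proof, $W_i$ denotes the block-diagonal matrix formed from all copies. Choose $\Psi_i\in\mathbb R^{n_0\times\bar d}$ with $\Psi_i^T\Psi_i=W_i$. Matrices $\Gamma_i\in\mathbb R^{n_0\times(N+T)}$, with $[\Psi_i\ \Gamma_i]$ of full column rank, are specified below.

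Write $[f,\phi]$ for the vector $(\Psi_if_i+\Gamma_i\phi_i)_i$. The $\nu$th *spare vector* consists of the $\nu$th columns of all the $\Gamma_i$. For vectors whose first components lie in the sum of the spaces $\mathcal K$, inner products are determined by the forms on those spaces and by

$$X_i=\Psi_i^T\Gamma_i,\qquad Y_i=\Gamma_i^T\Gamma_i.$$

During the run we build an isometry $Q$ from a growing space of such vectors into $\mathbb R^n$, by two rules.

- Suppose the method submits or returns a vector outside the range of $Q$. Take the normalized component of the next spare vector orthogonal to the domain. Map it to the normalized component of the method's vector orthogonal to the range.
- Suppose we must supply the image of a vector outside the domain. Map its normalized component orthogonal to the domain to a uniformly random unit vector orthogonal to the range.

A constant $c$ of the script is supplied as $Q[c,0]$. A solve with $Q[f,\phi]$ is answered by $Q(\Lambda+\beta)^{-1}[f,\phi]$, and products are treated likewise. This requires one move in each copy where $f$ is nonzero. A returned vector $x_t=Q[f_t,\phi]$ defines $f_t$.

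At the end, complete $Q$ uniformly to an orthogonal matrix, and set $G=Q\Lambda Q^T$ and $\iota f=Q[f,0]$. All answers are correct for this $G$, and statement 1 holds. Statement 2 holds if, for each $i$, the ranges of $\Psi_i$ and $\Gamma_i$ make an angle of at least $\pi/6$.

If $X_i$ and $Y_i$ are independent of the matrices $Z$, the moves in each copy form an exploration, with the other copies counted as independent randomness. To define it for every $Z$, let it halt if a required Gram matrix is not positive definite.

For a deterministic method, choose $\Gamma_i$ with $X_i=0$ and $Y_i=I$. This proves the first assertion.

For a randomized method, let the $\Gamma_i$ be standard Gaussian. Both rules then sample from the conditional law of a Haar orthogonal matrix. Hence $Q$ is Haar distributed given the script, the matrices $Z$ and the coins. In particular, the sequence is independent of the coins. The angle condition holds with probability tending to one as $n_0\to\infty$.

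It remains to remove the dependence of $X_i$ and $Y_i$ on $Z$. The columns of $X_i$ are independent $N(0,W_i)$ vectors. On $\mathcal E$, the relative entropy of each with respect to $N(0,w_iI)$ is at most $\bar d\tau^2/2$. By Pinsker's inequality, replacing all $2m(N+T)$ columns by $N(0,w_iI)$ vectors changes their law by at most $0.01$ in total variation.

Next, $Y_i-X_i^TW_i^{-1}X_i$ is an independent Wishart matrix with $n_0-\bar d$ degrees of freedom. Under a fixed translation, the ratio of Wishart densities tends to one in probability as $n_0\to\infty$. So dropping the term $X_i^TW_i^{-1}X_i$ changes the law by $o(1)$.

We can therefore couple all the $X_i,Y_i$ with matrices independent of the matrices $Z$, so that they agree with probability at least $0.99-o(1)$. Define the explorations with these substitutes, and take $n_0$ large. ∎

## 5. Lower bounds

### 5.1. Exact solutions

**Theorem 5.1.** *For $\epsilon=0$, $\kappa\ge4$ and all $k,T\ge1$,*

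$$Tq_{\rm det}=\sum_{t=1}^T\big(2\min\{t,k\}+1\big).$$

*Proof.* The upper bound was noted in Section 3. Consider an exact deterministic method that uses at most $N=(2k+1)T$ solves. Apply Lemma 4.4 with one copy, $d=3T$, $m=N+1$ and $\tau=\frac12$.

At the start of step $t$ we have $\dim\mathcal V<m$. Choose the first $j$ with $\mathcal V\cap\operatorname{range}J_j=\{0\}$, and supply

$$s_t=e_{3t-2},\qquad y_t=e_{3t-2}+\sqrt{a_j-1}\;e_{3t-1},\qquad r_t=e_{3t}.$$

These data are admissible, and $\alpha_t=a_j$. The stored pairs span mutually orthogonal planes. Thus $B_t-a_jI$ restricts to an invertible symmetric operator $M$ on $\mathcal U$.

Put $\mathcal I=\mathcal U\oplus\operatorname{span}\{r_t\}$, which has dimension $2\min\{t,k\}+1$. Let a subscript $\mathcal U$ denote orthogonal projection onto $\mathcal U$. The solution is $x=(\Lambda+a_j)^{-1}c$, where $c=r_t-Mx_{\mathcal U}$ is a nonzero element of $\mathcal I$. It satisfies $K(\mathcal U,c)=0$ for the symmetric form

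$$K(b,b')=\langle b_{\mathcal U},M^{-1}b'_{\mathcal U}\rangle_W+\langle b,(\Lambda+a_j)^{-1}b'\rangle_W\qquad(b,b'\in\mathcal I).$$

By (4.3), $K(b,b')$ equals $\eta a_j^{-1/2}(PJ_jb)^TZ(PJ_jb')$ plus a term determined by the history.

Let $\mathcal N=\{b\in\mathcal I:PJ_jb=0\}$. It is zero at the start of the step and gains at most one dimension per move. We claim that almost surely, as long as $\mathcal N\ne\mathcal I$,

- $K$ is nondegenerate on $\mathcal N$, and
- no nonzero $c'\in\mathcal N$ satisfies $K(\mathcal U,c')=0$.

It suffices to prove this for unconditioned $Z$, since $\Pr(\mathcal E)>0$.

Suppose the claim holds for $\mathcal N$, and a move enlarges $\mathcal N$ to $\mathcal N'\ne\mathcal I$. The history before the new product determines $K(\cdot,\mathcal N)$. We can therefore use it to choose $c_1\in\mathcal N'\setminus\mathcal N$ that is $K$-orthogonal to $\mathcal N$.

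By (F2), the functional $K(\cdot,c_1)$ is a nondegenerate Gaussian vector in the annihilator $\mathcal N^\circ\subseteq\mathcal I^*$, which has dimension at least two. In particular, $K(c_1,c_1)\ne0$ almost surely, so $K$ is nondegenerate on $\mathcal N'$.

If the second property failed for $\mathcal N'$, then $K(\cdot,c_1)$ would lie in $K(\cdot,\mathcal N)+\mathcal U^\circ$. This space is determined by the history. It meets $\mathcal N^\circ$ in dimension at most one, because $K(\cdot,\mathcal N)\cap\mathcal N^\circ=\{0\}$ and $\dim\mathcal U^\circ=1$. The failure thus has probability zero, which proves the claim.

By Lemmas 4.3 and 4.4, an exact answer forces $c\in\mathcal N$. Hence $\mathcal N=\mathcal I$, and step $t$ used at least $\dim\mathcal I$ solves. Almost surely this holds at every step, so it holds for some admissible sequence. ∎

### 5.2. Approximate solutions

The next lemma limits the progress made by one move on a block of $Z$ that is mostly unexplored.

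**Lemma 5.2.** *There are absolute constants $c_0,d_0>0$ for which the following holds when $d\ge d_0$. Suppose that, at some stage of an exploration, the history determines an index $j$, a number $\mu\in[\frac12,20D]$ and a unit vector $b$ with*

$$\|(I-P)J_j\|_F^2\le d/8,\qquad \|(I-P)J_jb\|^2\le1/4. \tag{5.1}$$

*Put $c=(\mu I+\eta Z_j)^{-1}b$. On $\mathcal E$, apart from an event of probability at most $de^{-c_0d}$, the projector after $\nu$ further moves satisfies*

$$\|PJ_jc\|\ge\tfrac12(\tau e^{-53D})^\nu\|c\|\qquad\text{for all }\nu\le d/8.$$

*Proof.* On $\mathcal E$ we have $\mu c=b-\eta Z_jc$ and $1\ge(\mu-4\eta)\|c\|$. Hence

$$\mu\|PJ_jc\|\ge\tfrac{\sqrt3}2-4\eta\|c\|\ge\tfrac\mu2\|c\|.$$

This is the case $\nu=0$.

Consider one of the next $d/8$ moves. We may assume that it adjoins a unit vector $v\perp\mathcal V$. With $P$ the projector before the move, the history determines

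$$\Theta=PJ_j,\qquad K=\mu I+\eta J_j^T(Z-PZP)J_j,\qquad \mathcal X=\operatorname{range}\Theta+\operatorname{span}\{v\}\subseteq\mathcal V^\perp .$$

By (F1) and (F2), the compression of $Z$ to $\mathcal X$ has norm at most $4$, except with probability at most $2e^{-d/4}$. Together with $\mathcal E$, this gives $\|K-\mu I\|\le8\eta$. We therefore need only consider histories for which $\frac14I\preceq K\preceq21D\,I$.

Let $H=\Theta K^{-1}\Theta^T$ and $u=\Theta c$. The equation $Kc+\eta\Theta^TZu=b$ gives

$$u=\Theta K^{-1}b-\eta HZu.$$

Write $u=\xi v+u'$ with $u'\perp v$. Then $u'\in\mathcal X$ is the value of $PJ_jc$ after the move. Let $R$ be the orthogonal projector onto the complement of $\operatorname{span}\{v,\Theta K^{-1}b\}$. Applying $R$ gives $Ru'=-\eta RHZ(\xi v+u')$, so

$$\eta|\xi|\,\|RHZv\|\le(1+16\eta)\|u'\|\le2\|u'\|. \tag{5.2}$$

Each move adds at most $1$ to $\|(I-P)J_j\|_F^2$, so $\operatorname{tr}(I-\Theta^T\Theta)\le d/4$. At least $d/2$ eigenvalues of $\Theta^T\Theta$ are therefore at least $\frac12$. Since $H\succeq\Theta\Theta^T/(21D)$, at least $d/2-2$ singular values of $RH$ are at least $1/(42D)$.

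Given the history, $PZv$ is a centered Gaussian vector with covariance $(P+vv^T)/d$, and $H=HP$. Thus $d(42D)^2\|RHZv\|^2$ stochastically dominates a chi-square variable with $\lceil d/2\rceil-2$ degrees of freedom. It is at least $d/4$, except with probability exponentially small in $d$.

In that case, (5.2) gives $|\xi|\le168D\|u'\|/\eta$, and hence

$$\|u'\|\ge\frac{\eta}{169D}\|u\|\ge\tau e^{-53D}\|u\|.$$

A union bound over the moves completes the proof. ∎

**Theorem 5.3.** *Let $\kappa\ge4$ and $0<\epsilon\le1/\kappa$. If $T\ge k$, then*

$$1+q_{\rm det}\asymp\min\{k,\sqrt{\ell L}\}.$$

*If $T\ge(2k\kappa)^{32}$, then*

$$1+q_{\rm ran}\asymp\min\{k,\ \sqrt{\ell L},\ 1+L/\ln T\}.$$

*The lower bound on $q_{\rm ran}$ holds for every $T\ge\max\{k,2\}$.*

*Proof.* The upper bounds were proved in Section 3. For the lower bounds, consider a method of cost at most $qT$, where $q\ge1$ is an integer. We may assume that $k/q$ exceeds a large absolute constant, since otherwise $q\gtrsim k$.

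*Parameters.* Set

$$d=\lfloor k/2\rfloor,\qquad m=4800q,\qquad N=100qT.$$

Our assumption and (4.2) ensure that $d\ge d_0$, $40q\le d/8$ and $de^{-c_0d}/\Pr(\mathcal E)\le0.01$. Use $\lceil T/d\rceil$ copies, so that $T\le\bar d\le2T$. Stop the method after $N$ solves, which alters the run with probability at most $0.01$.

For a deterministic method, take $\tau=\frac12$. For a randomized method, take $\tau=10^{-2}(m\bar d(N+T))^{-1/2}$. In the latter case $\ln(1/\tau)\lesssim\ln T$, because $q\le k\le T$.

*The script.* Let $s_t$ be the $t$th coordinate vector among the constants. Divide the steps into phases of length $2d$, so that each phase uses two new copies.

- In the first $d$ steps of a phase, put $y_t=\kappa s_t$ and $r_t=0$.
- In each of the last $d$ steps, draw an index $j$ and a coordinate vector $b$ of the phase's first copy, uniformly and independently. Put $y_t=a_js_t$ and $r_t=b$.

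In any leftover steps, put $y_t=s_t$ and $r_t=0$. Apply Lemma 4.4 to this script.

The $s_t$ are mutually orthogonal, so the eigenvalues of $B_t$ lie in $[1,\kappa]$ and $I\preceq A\preceq2\kappa I$. Consider a step in the second half of a phase. The first $d$ pairs of the phase are still stored. The first copy is invariant under $A$, which acts on it as

$$\Lambda+a_j+(\kappa-a_j)\Pi,$$

where $\Pi$ is the orthogonal projector onto its constants. By (4.3), the solution is a nonzero multiple of $(\Lambda+a_j)^{-1}c$, where

$$c=(\mu I+\eta Z_j)^{-1}b,\qquad \mu=\varphi_j+\frac{w\,a_j^{1/2}}{\kappa-a_j}\in[\tfrac12,20D].$$

*A cheap step.* There are at least $T/(4d)$ phases, so one of them has expected cost at most $4dq$. Some step $t$ in its second half has expected cost at most $4q$. With probability at least $0.8$, this phase uses at most $40dq$ solves and step $t$ uses at most $40q$.

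Consider the exploration of the first copy of this phase at the start of step $t$. It made no move before the phase began, and its subspace $\mathcal V$ is independent of the new pair $(j,b)$. Summing over all indices and coordinate vectors,

$$\sum_{j,b}\|(I-P)J_jb\|^2=\dim\mathcal V.$$

When $\dim\mathcal V\le40dq$, Markov's inequality shows that (5.1) fails with probability at most $480q/m=0.1$.

*The error.* The exceptional probabilities are $0.01$ for stopping, $0.02$ in Lemma 4.4, $0.2$ for the two costs, $0.1$ for (5.1), $0.01$ in Lemma 5.2, and $1/3$ for failure of the method. Their sum is less than one.

On an outcome that avoids all of them, the relative Euclidean error at step $t$ is at most $\sqrt{2\kappa}\,\epsilon$. Lemmas 4.3, 4.4 and 5.2 then give

$$\sqrt{2\kappa}\,\epsilon\ \ge\ \tfrac14e^{-48D}\kappa^{-1/8}(\tau e^{-53D})^{40q}.$$

Take logarithms. Since $L-\frac58\ell\ge\frac38L$ and $D\lesssim1+q/\ell$, we obtain

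$$L\lesssim q\Big(1+\frac q\ell+\ln\frac1\tau\Big).$$

For $\tau=\frac12$, this implies $q\gtrsim\min\{L,\sqrt{\ell L}\}=\sqrt{\ell L}$. In the randomized case it implies $q\gtrsim\min\{\sqrt{\ell L},L/\ln T\}$. Since $q\ge1$, both lower bounds follow. ∎

The same argument covers an isolated system. Take $m=1$, and let a deterministic method make no solves before step $t$. Then (5.1) holds trivially and $D\le6$, so the number $\nu$ of solves satisfies $1+\nu\gtrsim\min\{k,L\}$. For fixed $\kappa$, the saving in Theorem 3.3 is therefore impossible without reuse.

## 6. Conclusion

For admissible sequences with a black-box shift $G$, the count of $2k+1$ solves in [7] is exactly optimal among deterministic exact methods, even when all earlier solves are kept. At accuracy $\epsilon\le1/\kappa$ and for $T\ge k$, the cheaper of that recursion and Algorithm 3.1 is optimal among deterministic methods, up to constants. On long sequences fixed in advance, randomization gives a further gain, whose order we have also determined.

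Theorem 5.1 applies to every memory size. The constants in Theorem 5.3 are large, so its lower bounds say little about the small memories common in practice. All the lower bounds use a dimension that grows with $T$. This is unavoidable, since $n$ products reveal $G$.

Open questions include the range $\epsilon>1/\kappa$, the randomized cost of short sequences, the leading constants, and the behavior of Algorithm 3.1 in floating-point arithmetic.
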